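# Rational Demand Is Learnable in Time Polynomial in the Number of Goods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a demand function *rational* if it exhausts the budget and obeys the weak axiom of revealed preference. Beigman and Vohra showed that rational demand cannot be learned under arbitrary price distributions, and that Lipschitz demand for $d$ goods can be learned from a sample exponential in $d$. They asked whether rationality can be used to improve their bound. Polynomial bounds have since been obtained for special families of utility functions.

We show that no restriction on preferences is needed when prices and income are drawn independently from distributions such as the uniform distribution on $(0,1]$, a gamma or a Weibull. The budget shares of every rational demand function, continuous or not, can then be learned to mean square error $\varepsilon$ in time $(d/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. For demand that is Lipschitz in income the exponent is $O(1/\varepsilon)$, and we prove a matching lower bound of $d^{\Omega(1/\varepsilon)}$ observations. For correlated log-normal prices, any one share is learnable in polynomial time and the whole system in quasi-polynomial time.

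## 1. INTRODUCTION

Consumer theory can be asked to explain past choices or to forecast new ones. Afriat [1] and Varian [21] showed that the first task needs no functional form. For the second, the usual view is that once there are more than a few goods, something must be assumed about preferences. In this paper we show that the weak axiom of revealed preference can be enough.

Beigman and Vohra [4, 5] posed forecasting as a problem of PAC learning. They found that the class of all rational demands is too rich to be learned under every price distribution. For demands that are $L$-Lipschitz in all prices they bounded the fat shattering dimension at scale $\gamma$ by $(L/\gamma)^d$. That bound makes no use of rationality, and the first open question in [5] is whether rationality helps.

Some assumption on the distribution of budgets is unavoidable if all rational demands are to be learned. We prove the following.

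- **Upper bound.** Let prices and income be independent and *regular* (Definition 3). Then every rational demand is learnable in time $(d/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. The logarithm disappears for demand that is Lipschitz in income (Theorem 12).
- **Lower bound.** Even homothetic consumers with concave utility require $d^{\Omega(1/\varepsilon)}$ observations (Theorem 7). So the exponent is optimal up to a constant for income-Lipschitz demand, and up to a logarithm in general.
- **Fixed income.** If income does not vary, income-Lipschitz demand is still learnable in polynomial time (Corollary 13), while general utility maximizers are not (Theorem 8).
- **Other distributions.** Under correlated log-normal prices, each share is close to a polynomial in log prices and log income whose degree does not depend on $d$ (Theorem 14). Under uniform prices and income on $[1,2]$, each share essentially depends on boundedly many prices and is learnable from $O(\log d)$ observations (Theorem 15).

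The idea is that a rise in the price of good $i$ costs the consumer an amount proportional to her budget share $s_i$. The weak axiom turns this into a bound, roughly $s_is_j$ on average, on the squared change in the share of good $j$. These products sum to one however many goods there are. Thus prices have bounded *total influence* on demand, and demand is close to a sum of terms that each involve a few prices. The work is to prove this without derivatives and with unrestricted income effects.

Previous polynomial bounds restrict preferences. Zadimoghaddam and Roth [22] treat linear utilities and separable concave utilities with bounded second derivatives. Balcan et al. [3] treat linear utilities and other parametric families. Without such structure, recent work [13] still relies on the exponential bound of [4, 5]. In econometrics, nonparametric demand estimation suffers from the curse of dimensionality [9], which is avoided by assuming sparsity [8] or symmetry among products [18]. Crawford and Tian [10] show that, for a fixed number of observations, revealed preference tests lose their content exponentially fast in $d$. Our results show that the axiom, imposed on the whole demand function, remains very restrictive.

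The passage from low influence to learning is the low-degree method of Linial, Mansour and Nisan [16], in its versions for product [6] and Gaussian [15] distributions. Bounded influence is known for submodular and XOS valuations [12], but there the learner observes values rather than choices. Our decomposition of demand along lines resembles the kinetic formulation of conservation laws [17].

## 2. DEMAND AND RATIONALITY

There are $d\ge2$ goods. A *budget* is a pair $(p,w)$ of positive prices and a positive income.

**DEFINITION 1.** *A Borel function $x(p,w)\in\mathbb R^d_+$ is a rational demand if $p\cdot x(p,w)=w$ and, for all pairs of budgets,*
$$p'\cdot x(p,w)\le w'\quad\Longrightarrow\quad p\cdot x(p',w')\ge w.\tag{1}$$

Every Borel selection of maximizers of a locally nonsatiated utility is rational. We assume neither concavity, continuity nor transitivity.

The *budget shares* are $s_j=p_jx_j/w$. We regard $s=(s_1,\dots,s_d)$ as a function of
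$$q=(q_0,q_1,\dots,q_d)=(\ln w,\ln p_1,\dots,\ln p_d),$$
and write $e_0,\dots,e_d$ for the unit vectors.

**DEFINITION 2.** *For $L\ge1$, a demand is $L$-income-Lipschitz if $p_j|x_j(p,w)-x_j(p,w')|\le L|w-w'|$ for all $j,p,w,w'$.*

Conditions of this type go back to Uzawa [20]. Unlike the condition of the same name in [5], ours concerns income alone and allows demand to jump as prices change. Homothetic demands and demands for normal goods are $1$-income-Lipschitz.

Throughout, $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Their values may change between occurrences. The Lebesgue measure of a set $F$ is $|F|$.

## 3. REVEALED PREFERENCE

This section involves no probability. Fix a rational demand and a good $j$. Write a budget as $(t,a,w)$, where $t=p_j$ and $a$ lists the other prices. Let $x_{-j}$ list the other quantities, and put $u_a(t,w)=x_j(t,a,w)$.

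Changing the units of money and of good $j$ translates $q$ and preserves rationality, the shares and $L$. It is therefore enough to study the square $Q=[1,2]^2$ of points $P=(t,w)$, on which $0\le u_a\le2$. If $b\ge a$ and $x$ is chosen at $(t',b,w')$, then
$$\text{the cost of }x\text{ at prices }(t,a)\text{ is at most }w'+(t-t')x_j,\tag{2}$$
with equality when $b=a$.

### 3.1 Compensated Lines

The *line* $\ell(y,c)=\{(t,c+yt)\}$ consists of the budgets that buy $y$ units of good $j$ and leave $c$ for everything else. We measure sets of lines by $dy\,dc$. For fixed $y$ the map $(t,c)\mapsto(t,c+yt)$ preserves area, so an integral over pairs $(P,y)$ can be computed line by line.

The first lemma is the compensated law of demand.

**LEMMA 1.** *Let $P=(t,w)$ and $P'=(t',w')$ be positive points with $t<t'$, joined by a segment of slope $y$. If $u_a(P')\ge y$ then $u_a(P)\ge y$. If $u_a(P)\le y$ then $u_a(P')\le y$.*

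*Proof:* In the first case (2) shows that the bundle chosen at $P'$ is affordable at $P$. By (1), $w+(t'-t)u_a(P)\ge w'$. The second case is symmetric. □

Now raise the other prices from $a$ to $b\ge a$. For $\eta>0$, let $T_b(y,c,\eta)$ be the set of $t$ such that $P=(t,c+yt)$ lies in $Q$, one of $u_a(P),u_b(P)$ is at most $y-\eta$, and the other is at least $y+\eta$. The disagreement along the line is
$$\sigma_b(y,c)=\sup_{\eta>0}\ \eta\,|T_b(y,c,\eta)|.$$
Rational $\eta$ suffice in the supremum, so $\sigma_b$ is Borel. Put $G_0=(0,2]\times[0,2]$.

The next lemma is the key step. It charges the disagreement to the extra cost of a single bundle $z$ that does not depend on $b$.

**LEMMA 2.** *If $\gamma>0$ and $\sigma_b(y,c+\gamma)>2\gamma$, then $(y,c)\in G_0$ and $\gamma<y/2$. Moreover, for every $a$ and $(y,c)\in G_0$ there is $z\ge0$ with $a\cdot z\le6$ such that, for all $b\ge a$ and $\gamma>0$,*
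$$\sigma_b(y,c+\gamma)>2\gamma\quad\Longrightarrow\quad\gamma\le(b-a)\cdot z.$$

*Proof:* If $\sigma_b(y,c+\gamma)>2\gamma$, there are $\eta$ and $t_1<t_2$ in $T_b(y,c+\gamma,\eta)$ with $\eta(t_2-t_1)>2\gamma$. For $k=1,2$ there is then a bundle $x^k$, chosen at own price $t_k$, income $c+\gamma+yt_k$ and other prices $a$ or $b$, with
$$x^1_j\le y-\eta,\qquad x^2_j\ge y+\eta.$$
Hence $2\gamma<\eta\le y\le2$. The budget constraint for $x^2$ gives $c+\gamma\ge\eta$, so $c>0$. Also $c<2$, because the incomes are at most $2$. This proves the first claim.

For $t\in[1,2]$ let $x(t)=x(t,a,c+yt)$. By (2), this budget affords $x^2$ when $t\le t_2-\gamma/\eta$, and affords $x^1$ when $t\ge t_1+\gamma/\eta$. If it affords $x^k$, then (1) and $b\ge a$ give
$$t_kx_j(t)+b\cdot x_{-j}(t)\ge c+\gamma+yt_k.$$
Subtracting the budget identity for $x(t)$, we get
$$(t_k-t)(x_j(t)-y)+(b-a)\cdot x_{-j}(t)\ge\gamma.\tag{3}$$
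Since $t_1+\gamma/\eta<t_2-\gamma/\eta$, every point of $[1,2]$ has a relative neighborhood on which (3) holds with a single $k$. At $t=1$ it holds with $k=2$, and at $t=2$ with $k=1$.

We define $z$ from $y$ and the path $x(t)$ alone. If $x_j(1)\le y$, take $z=x_{-j}(1)$. Otherwise, if $x_j(2)\ge y$, take $z=x_{-j}(2)$. In both cases the first term of (3) is nonpositive at that endpoint, and the conclusion follows.

In the remaining case, bisection gives sequences $t_n^-,t_n^+$ with a common limit $t^*$ and $x_j(t_n^-)\ge y\ge x_j(t_n^+)$. The bundles are bounded, so along a subsequence they converge to some $x^-$ and $x^+$. Take a convex combination of these limits whose $j$th coordinate is $y$, and let $z$ be its other coordinates. Both limits satisfy (3) at $t^*$ with the same $k$, so $(b-a)\cdot z\ge\gamma$.

In all cases $a\cdot z\le c+2y\le6$. □

For a Borel set $G\subset G_0$ define
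$$W_b(G)=\int_G\big|\{\gamma>0:\sigma_b(y,c+\gamma)>2\gamma\}\big|\,dy\,dc.$$
The integrand is at most $(b-a)\cdot z$. Therefore, for any price vectors $b^k\ge a$,
$$\sum_k(b^k-a)\le\lambda a\quad\Longrightarrow\quad\sum_kW_{b^k}(G)\le6\lambda|G|.\tag{4}$$

### 3.2 Cross-Price Effects

Let $\Delta_b=|u_a-u_b|$. A line of slope $y$ *splits* $P\in Q$ if it passes through $P$, $\Delta_b(P)>0$, and $y$ lies in the middle third of the interval between $u_a(P)$ and $u_b(P)$.

We say that $G$ *covers* a Borel set $F\subset Q$ if $G$ contains every $(y,c)\in G_0$ for which some line $\ell(y,c+\gamma)$, with $0<\gamma<y/2$, splits a point of $F$. In particular $G_0$ covers $Q$.

**LEMMA 3.** *If $G$ covers $F$, then for every $\eta>0$*
$$|\{P\in F:\Delta_b(P)\ge3\eta\}|\le2W_b(G)/\eta^2.$$
*If the demand is $L$-income-Lipschitz, then also $\int_F\Delta_b^2\le CL\,W_b(G)$.*

*Proof:* Let $\mathcal L$ be the set of lines that split a subset of $F$ of positive length. Write $\sigma_b=2|\{\gamma>0:\sigma_b>2\gamma\}|$ and shift the intercept by $\gamma$. The first claim of Lemma 2 and the covering property give
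$$\int_{\mathcal L}\sigma_b\le2W_b(G).$$
If $\Delta_b(P)\ge3\eta$, the slopes that split $P$ fill an interval of length at least $\eta$, and for each of them $t\in T_b(y,c,\eta)$. Integrating line by line,
$$\eta\,|\{P\in F:\Delta_b\ge3\eta\}|\le\int_{\mathcal L}\sigma_b/\eta,$$
which proves the first claim.

For the second, $\int_F\Delta_b^2$ is at most $3\int_{\mathcal L}\int\Delta_b\,dt$, where the inner integral runs over the points that the line splits. Let $P,P'$ be two such points with $0<t'-t\le1/(2L)$. Let $u$ be whichever of $u_a,u_b$ is larger at $P'$.

By Lemma 1, $u$ is at least $u(P')$ at price $t$ and the positive income $w'-(t'-t)u(P')$. This income differs from $w$ by $(t'-t)(u(P')-y)$. The Lipschitz condition therefore gives
$$u(P)-y\ge\tfrac12(u(P')-y),$$
so $\Delta_b(P)\ge\Delta_b(P')/6$. The second half of Lemma 1, applied to the function that is smaller at $P$, gives $\Delta_b(P')\ge\Delta_b(P)/6$ in the same way.

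Cut $[1,2]$ into $\lceil2L\rceil$ equal intervals. On each, let $3\eta$ be the infimum of $\Delta_b$ over the split points. These points lie over $T_b(y,c,\eta)$ and have $\Delta_b\le18\eta$. So each interval contributes at most $18\sigma_b(y,c)$ to the inner integral. □

To sum over $j$ we need a cover whose size is proportional to the demand for good $j$. Such a cover exists outside a set on which the effect can be charged to the good whose price was raised. For $r\in[\frac14,\frac12]$ define
$$R_i(q)=\Big|\Big\{\beta\in(0,\tfrac9{16}]:\ s_i\big(q+(\ln r)e_i+\ln(1-\beta)e_0\big)\ge\beta/36\Big\}\Big|.$$
This quantity does not depend on $j$ or on the choice of units.

**LEMMA 4.** *For each $i\ne j$, let $b^i$ be obtained from $a$ by multiplying $a_i$ by a factor in $[1,2]$, and let*
$$F_i=\{(t,w)\in Q:\ |s_j(t,b^i,w)-s_j(t,a,w)|>16R_i(t,a,w)\}.$$
*There is one set $G$ that covers each $F_i$ with respect to $b^i$, and*
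$$\sum_{i\ne j}W_{b^i}(G)\le C\int_{1/2}^2u_a(r,v)\,dv.$$

*Proof:* Put $H_y=\{v\in[\frac12,2]:u_a(r,v)\ge y/48\}$ and
$$G=\{(y,c)\in G_0:\ |H_y\cap[c-y,c+3y]|\ge y/8\}.$$
The integral over $c$ of $|H_y\cap[c-y,c+3y]|$ is $4y|H_y|$. So the section of $G$ at $y$ has measure at most $32|H_y|$, and $|G|\le C\int_{1/2}^2u_a(r,v)\,dv$. The stated bound follows from (4) with $\lambda=1$.

It remains to check the covering property. Let $P=(t,w)\in F_i$ and $M=\max(u_a(P),u_{b^i}(P))\le w$. Put
$$I=[w-M/2,\ w-M/4]\subset[\tfrac12,2].$$
For $v\in I$, by (2), the budget $(r,a,v)$ affords the chosen bundle that contains $M$ units of good $j$. By (1), $x'=x(r,a,v)$ satisfies
$$2x'_j+a_ix'_i\ge w-v\ge M/4.$$

Suppose $x'_j<M/48$, so that $a_ix'_i\ge5M/24$. Let $p''$ be the price vector $(t,a)$ with $a_i$ replaced by $ra_i$. Then
$$p''\cdot x'\le v+2x'_j-\tfrac12a_ix'_i\le v-M/16.$$
By (1), $x''=x(p'',v-M/16)$ costs at least $v$ at prices $(r,a)$. Only good $i$ is dearer there than under $p''$, so $a_ix''_i\ge M/16$. Write $v-M/16=(1-\beta)w$. Then $0<\beta\le9M/(16w)$, and the share of good $i$ in $x''$ is at least $M/(64w)\ge\beta/36$.

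Hence the $v\in I$ with $x'_j<M/48$ have measure at most $wR_i$. This is less than $M/8$, because $P\in F_i$ implies $2M/w>16R_i$. So $u_a(r,v)\ge M/48$ on a subset of $I$ of measure at least $M/8$.

Finally, if $\ell(y,c+\gamma)$ splits $P$ and $0<\gamma<y/2$, then $M/3\le y\le M$ and $c+y\le w\le c+3y$. Thus $I\subset[c-y,c+3y]$ and $|H_y\cap I|\ge y/8$, as required. □

## 4. SUPERVISED LEARNING

The learner observes budgets drawn independently from an unknown distribution $\mathbb P$, together with the bundles chosen. It returns a forecast $\hat s$ of the shares, whose error is
$$er(\hat s)=\mathbb E\,\|\hat s(q)-s(q)\|_2^2.$$
It *learns* a class if, for every demand in the class, $er(\hat s)\le\varepsilon$ with probability at least $1-\delta$. The forecast need not itself be rational. We take $\varepsilon,\delta\le1/2$ and count arithmetic operations.

The Euclidean norm dominates the supremum norm used in [5]. Our lower bound on the exponent holds for the supremum norm too.

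**DEFINITION 3.** *For $K\ge 1$, $\mathbb P$ is $K$-regular if $q_0,\dots,q_d$ are independent, with densities $\rho_0,\dots,\rho_d$, and:*

- *(R1) $\operatorname{Var}\phi(q_i)\le K\,\mathbb E\,\phi'(q_i)^2$ for every $i$ and every Lipschitz $\phi$;*
- *(R2) $\rho_i(v+h)\le K\rho_i(v)$ for $i\ge1$, all $v$, and $0\le h\le3$;*
- *(R3) $\rho_0^*(v)=\sup_{|h|\le3}\rho_0(v+h)$ has integral at most $K$.*

Every log-concave density satisfies (R1) [7] and (R3) for some $K$. Condition (R2) says that a discounted price is not much less likely than the original price. So prices may be uniform on $(0,P_i]$, exponential, gamma, Weibull or log-logistic, with arbitrary unknown scales. Income may have any of these laws, or be log-normal, or uniform on an interval.

Our learner is least squares over a linear space $V$ of functions of $q$.

> **Algorithm 1** Share Regression
>
> **Input** functions spanning $V$, and a set $J$ of goods
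> **repeat** $\lceil\log_2(2/\delta)\rceil$ times
> &emsp; draw a fresh sample
> &emsp; **for all** $j\in J$, fit $s_j$ by least squares in $V$ and truncate the fit to $[-1,1]$
> **Return** the forecast with least error on one further sample

**LEMMA 5.** *Suppose $V$ is spanned by $k$ functions and $\sum_{j\in J}\inf_{g\in V}\mathbb E(g-s_j)^2\le\varepsilon$. With $\mathrm{poly}(k,d,1/\varepsilon)\log(1/\delta)$ observations, Algorithm 1 has total error at most $C\varepsilon$ on the goods in $J$, with probability at least $1-\delta$.*

*Proof:* For responses in $[0,1]$, the truncated least squares estimate from $n$ observations has expected error at most $Ck(1+\ln n)/n$ plus eight times the approximation error of $V$ [14, Theorem 11.3]. For polynomial $n$, each round thus has error at most $18\varepsilon$ with probability at least $1/2$. The losses are at most $4d$, so Hoeffding's inequality justifies the final selection. □

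## 5. LOWER BOUND

We hide many independent labels in the preferences and show that the learner must recover a constant fraction of them.

**LEMMA 6.** *Let $s^\xi$, for $\xi\in\{1,2\}^{\mathcal S}$, be share functions that take at most $Z$ different values at almost every budget. Let $E_S$, for $S\in\mathcal S$, be disjoint events, each of probability at most $\omega$, with total probability $\alpha$. Suppose that on $E_S$ the vector $s^\xi$ depends on $\xi$ only through $\xi_S$, and that its two values are at least $1/6$ apart in a given norm.*

*If $n\ln Z\le\alpha/(8\omega)-1$, then for every learner using $n$ observations there is a $\xi$ for which its mean square error in that norm is at least $\alpha/1152$, with probability greater than $1/2$.*

*Proof:* Fix a forecast $\hat s$. For each $S$, one of the two labels makes $\|\hat s-s^\xi\|\ge1/12$ on at least half of $E_S$. Draw $\xi$ uniformly. By Hoeffding's inequality, the events that receive this label have total probability at least $\alpha/4$, except with probability $e^{-\alpha/(8\omega)}$. The error is then at least $\alpha/1152$.

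Given the sampled budgets and its own coins, the learner can return at most $Z^n$ forecasts. By a union bound, all of them have this much error with probability at least $1-1/e$. □

For a share vector $\pi$, the Cobb-Douglas function $v_\pi(x)=\prod_{\pi_i>0}(x_i/\pi_i)^{\pi_i}$ is maximized at shares $\pi$, with value $w\exp(-\sum_{i\ge1}\pi_iq_i)$. Given a finite menu of such *baskets* $\pi$, consider the utility
$$x\mapsto\max\Big\{\sum_\pi v_\pi(x^\pi):\ x^\pi\ge0,\ \sum_\pi x^\pi=x\Big\}.$$
It is concave, monotone and homogeneous. It is maximized by buying the basket with least $\sum_i\pi_iq_i$, with ties broken in a fixed order. This demand is $1$-income-Lipschitz. We use a random menu, in the spirit of Talagrand's random monotone functions [19].

**THEOREM 7.** *Let the prices be independent and uniform on $(0,1]$, and let income be independent of them. There is $c_0>0$ such that, for $\varepsilon\le c_0$ and $d\ge\varepsilon^{-2}$, learning the demands of concave homothetic utilities requires at least $d^{c_0/\varepsilon}$ observations. This holds even for $\delta=1/2$ and the supremum norm.*

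*Proof:* Let $k=\lfloor10^{-6}/\varepsilon\rfloor$. Set aside goods 1 and 2, and form $k$ groups of $m=\lfloor(d-2)/k\rfloor$ goods. For small $c_0$, $m$ is large and $m\ge\sqrt d\ge k\ge1$. A *tuple* contains one good from each group, and its *cost* is the product of its prices. Let $X_n$ be the $n$th smallest cost, and put $N=\lceil2^km^{k/2}\rceil$.

We first show that $X_N\le X_{13N}/2$ with probability at least $1/2$. Let $p_{(l)}$ be the $l$th smallest price in a group. By Chernoff's bound,
$$p_{(\lceil l/4\rceil)}\le0.4\,l/m\qquad\text{and}\qquad p_{(l)}\ge0.8\,l/m,$$
except with probability $2e^{-l/C}$. So with probability at least $1/2$, these inequalities hold in all groups for all ranks $l\ge m^{1/4}$. Call an entry of such a rank *deep*.

At most $2^km^{k/3}m^{k/6}\le N$ tuples have fewer than $k/3$ deep entries. Hence the $13N$ cheapest tuples contain at least $4kN$ deep entries in all. Replacing one deep entry of rank $l$ by the good of rank $\lceil l/4\rceil$ gives a tuple of cost at most $X_{13N}/2$. Each tuple arises in at most $4k$ ways, so there are at least $N$ such tuples. This proves the claim.

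Now keep each tuple independently with probability $1/(13N)$. Given the prices, with probability at least $1/(13e)$ exactly one of the $13N$ cheapest tuples is kept and it is among the $N$ cheapest. For a kept tuple $S$, let $A_S$ be the event that $S$ is among the $N$ cheapest tuples and every other kept tuple costs at least twice as much. We can therefore fix a family $\mathcal S$ of kept tuples for which the disjoint events $A_S$ have total probability at least $1/80$. By symmetry, each has probability at most $N/m^k$.

Given labels $\xi$, the menu has one basket for each $S\in\mathcal S$. It gives share $1/2$ to good $\xi_S$ and $1/(2k)$ to each good of $S$. Let
$$E_S=A_S\cap\{|q_1-q_2|<(\ln2)/k\}.$$
On $E_S$ the basket of $S$ is bought, whatever the labels. The second event is independent of the first and has probability $1-2^{-1/k}\ge1/(2k)$.

Lemma 6 applies with $\alpha\ge1/(160k)$, $\alpha/\omega\ge m^k/(80N)$ and $Z=2m^k$. Its hypothesis holds for $n\le m^{k/4}$, and $\alpha/1152>\varepsilon$. Finally $m^{k/4}\ge d^{k/8}$. □

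The next theorem shows that we cannot drop (R2), drop the variation in income, or pass to the $\ell_1$ norm.

**THEOREM 8.** *There is $\varepsilon_0>0$ such that, with independent prices and $\delta=1/2$, learning the demands of utility maximizers to error $\varepsilon_0$ requires:*

1. *$2^{\Omega(\sqrt d)}$ observations if prices are uniform on $[1,2]$;*
2. *$2^{\Omega(d^{1/4})}$ observations if prices are uniform on $(0,1]$ and $w=1$;*
3. *$2^{\Omega(d^{1/4})}$ observations if prices are uniform on $(0,1]$ and error is measured in $\ell_1$.*

*In cases 1 and 3, income may have any distribution.*

*Proof:* Set aside good 1 and two groups $B_1,B_2$ of $\lfloor d/3\rfloor$ goods, and form $k$ pairs from the rest. A tuple $S$ contains one good from each pair, and each of the $2^k$ tuples has a label $\xi_S$. For a set $B$ of goods, let $\bar q(B)$ be its mean log price and $v_B$ the Cobb-Douglas function with equal shares on $B$.

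In each case the consumer will choose the tuple minimizing $\bar q(S)+\Theta_{\xi_S}$, where $|\Theta_1-\Theta_2|\le\kappa$ with probability at least $3/4$.

In case 1, a basket spreads half the budget evenly over some $S$ and spends the rest on any one good of $B_{\xi_S}$. Here $\Theta_l=\min_{i\in B_l}q_i$ and $\kappa=C/d$.

In case 3, the second half is spread evenly over $B_{\xi_S}$. Here $\Theta_l=\bar q(B_l)$ and $\kappa=C/\sqrt d$.

In case 2, the utility is
$$\max_S\ x_1\,v_S(x)\Big(\frac{27}{4e}\,v_{B_2}(x)\Big)^{\xi_S-1}.$$
At $w=1$, the logarithm of the maximum of the term for $S$ is $-q_1-\ln4-\bar q(S)-\Theta_{\xi_S}$, where $\Theta_1=0$ and $\Theta_2=\bar q(B_2)+1$. Log prices have mean $-1$ and variance $1$, so $\kappa=C/\sqrt d$. The share of good 1 is $1/2$ or $1/3$ according to the label.

Take $k=\lfloor(16\kappa)^{-1/2}\rfloor$. Log prices have density at most $2$, so with probability at least $3/4$ they differ by more than $1/(16k)$ within every pair. Hence with probability at least $1/2$ the cheapest tuple is chosen, whatever the labels. Apply Lemma 6 with $\alpha\ge1/2$, $\omega=2^{-k}$ and $Z=2^{k+1}$. □

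## 6. UPPER BOUNDS

We first smooth each share in its own price and in income. We then bound the influence of the other prices on the smoothed shares, and finally reduce to a finite-dimensional space.

### 6.1 Smoothing

For $0<\theta\le1/4$ define
$$A_j\phi(q)=\theta^{-2}\int_0^\theta\!\!\int_0^\theta\phi(q-he_j-h'e_0)\,dh\,dh',\qquad\tilde s_j=A_js_j.$$
In this subsection $q$ may have any density $\rho$. Put
$$\rho_j^\tau(q)=\sup\{\rho(q+he_j+h'e_0):0\le h\le\tau,\ |h'|\le\tau\},\qquad\Lambda_j(\tau)=\int s_j\,\rho_j^\tau.$$

On all the bounded regions used below, Lebesgue measure in $(t,w)$ is comparable to Lebesgue measure in $(q_j,q_0)$. Likewise $s_j=tu_a/w$ is comparable to $u_a$.

**LEMMA 9.** *For every rational demand and $\theta\le\tau\le1$:*

1. *$|\tilde s_j(q)-\tilde s_j(q')|\le C\theta^{-1}\|q-q'\|_\infty^{1/2}$;*
2. *$\mathbb E\,\tilde s_j\le\Lambda_j(\tau)$ and $\mathbb E(s_j-\tilde s_j)^2\le C(\theta/\tau)^{1/3}\Lambda_j(\tau)$.*

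*Proof:* (1) We may assume $\lambda=\|q-q'\|_\infty\le1$. The function $\tilde s_j$ is $(2/\theta)$-Lipschitz in $(q_j,q_0)$, so suppose that $q$ and $q'$ agree in these coordinates. Comparing both with their coordinatewise maximum, we may suppose that the other prices satisfy $a\le b\le(1+2\lambda)a$.

Choose units in which the averaging window lies in $Q$. By (4) and Lemma 3 with $G=G_0$, we have $|\{\Delta_b\ge\eta\}|\le C\lambda/\eta^2$. The integral of $\Delta_b$ over the window is therefore at most
$$C\int_0^\infty\min(\theta^2,\lambda/\eta^2)\,d\eta\le C\theta\sqrt\lambda.$$
Dividing by $\theta^2$ gives the claim.

(2) A change of variables gives $\mathbb E\,s_j(q-he_j-h'e_0)\le\Lambda_j(\tau)$ for each shift in the window. This proves the first inequality.

Put $\eta=(\theta/\tau)^{1/3}$ and $\kappa=\tau/30$. The first inequality implies the second when $\eta$ is bounded below, so assume $8\theta/\kappa\le\eta$. By Jensen's inequality it suffices to treat a single shift.

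Fix the other prices and tile the $(q_j,q_0)$-plane by squares of side $\kappa$. Choose units in which a given tile is $U=[e^\kappa,e^{2\kappa}]^2$, and write $u=u_a$. For $P\in U$ let $P^-$ be the shifted point. It lies in $[1,1+3\kappa]^2$ and is within $2\theta$ of $P$ in each coordinate.

For a line $\ell(y,c)$, let $T$ be the set of $t$ whose point $P$ on the line lies in $U$ and for which one of $u(P),u(P^-)$ is at most $y-\eta$ and the other is at least $y+\eta$. Call these two points *low* and *high*. If $T$ is nonempty then $\eta\le y\le2$, and both points are within vertical distance $4\theta$ of the line.

The diameter of $T$ is at most $10\theta/\eta$. Otherwise a low point and a high point to its right would be joined by a segment of slope strictly between $y-\eta$ and $y+\eta$, contradicting Lemma 1.

Next we bound the measure of the lines with $T\ne\emptyset$. Each point of such a line with $t\in[1-2\kappa,1-\kappa]$ lies in
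$$U'=[1-2\kappa,\,1-\kappa]\times[1-10\kappa,\,1+3\kappa].$$
It is joined to a high point by a segment whose slope is within $4\theta/\kappa\le\eta/2$ of $y$. By Lemma 1, $u\ge y/2$ there. So these lines have measure at most $(2/\kappa)\int_{U'}u$. Integrating line by line,
$$\big|\{P\in U:|u(P)-u(P^-)|\ge3\eta\}\big|\le\frac1\eta\cdot\frac{10\theta}\eta\cdot\frac2\kappa\int_{U'}u=600\,\eta\int_{U'}u.$$

On $U'$ we have $\sup_U\rho\le\rho_j^\tau$, and the sets $U'$ of different tiles have bounded overlap. Summing over tiles and integrating over the other prices, the exceptional points have probability at most $C\eta\Lambda_j(\tau)$. At all other points $|s_j(P)-s_j(P^-)|\le C\eta$, so the squared difference is at most $C\eta(s_j(P)+s_j(P^-))$. This also has expectation at most $C\eta\Lambda_j(\tau)$. □

Thus a dimension-free modulus of continuity, much like the one assumed in [5], follows from rationality up to a small error.

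### 6.2 The Influence of Prices

Let $\mathbb P$ be $K$-regular and put $\rho^*=\rho_0^*\prod_{i\ge1}\rho_i$. By (R2) and (R3),
$$\rho_j^3\le K\rho^*,\qquad\sum_j\Lambda_j(3)\le K\int\rho^*\le K^2.\tag{5}$$

Let $\mathbb E_i$ denote expectation over $q_i$ alone. The *total influence* of a vector valued function $g$ is
$$\operatorname{Inf}(g)=\sum_{i=0}^d\mathbb E\|g-\mathbb E_ig\|_2^2.$$

**THEOREM 10.** *For every rational demand, $\operatorname{Inf}(\tilde s)\le C_K\log(1/\theta)$. If the demand is $L$-income-Lipschitz, then $\operatorname{Inf}(\tilde s)\le C_KL$ and $\operatorname{Inf}(s)\le C_KL$.*

*Proof:* Let $B$ denote $\log(1/\theta)$, or $L$ in the Lipschitz case. We first show that for $0\le h\le\ln2$,
$$\sum_j\sum_{i\notin\{0,j\}}\mathbb E\big(\tilde s_j(q+he_i)-\tilde s_j(q)\big)^2\le C_KB.\tag{6}$$
Fix $r\in[\frac14,\frac12]$. Write $|s_j(q+he_i)-s_j(q)|=\phi_{ij}+\psi_{ij}$, where $\phi_{ij}$ is the restriction to the set on which this difference is at most $16R_i(q)$. The $(i,j)$ term of (6) is at most $2\mathbb E(A_j\phi_{ij})^2+2\mathbb E(A_j\psi_{ij})^2$.

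*The terms $\phi_{ij}$.* Shares sum to one, so $\sum_j\phi_{ij}^2\le32R_i$. By Jensen's inequality and (R2),
$$\sum_j\mathbb E(A_j\phi_{ij})^2\le\frac{32K}\theta\int_0^\theta\mathbb E\,R_i(q-h'e_0)\,dh'.$$
Changing variables for each $\beta$ in the definition of $R_i$ gives
$$\mathbb E\,R_i(q-h'e_0)\le K\int_0^{9/16}\!\!\int\mathbf 1[s_i\ge\beta/36]\,\rho^*\,dq\,d\beta\le36K\int s_i\rho^*.$$
The sum over $i$ is at most $36K^2$. So these terms contribute at most $C_K$.

*The terms $\psi_{ij}$.* Fix $j$ and the other prices, and tile the $(q_j,q_0)$-plane by squares of side $1/4$. Choose units in which a given tile is $U=[e^{1/4},e^{1/2}]^2$. All its averaging windows lie in $Q$, where $\psi_{ij}$ is supported on the set $F_i$ of Lemma 4. Lemmas 3 and 4 give numbers $W_i$ with
$$|\{P\in Q:\psi_{ij}\ge\eta\}|\le CW_i/\eta^2,\qquad\sum_iW_i\le C\int_{1/2}^2u_a(r,v)\,dv.$$

We claim that $\int_U(A_j\psi_{ij})^2\le CBW_i$. In the Lipschitz case this follows from Lemma 3 and Jensen's inequality. In general, assume $W_i>0$ and cut $\psi_{ij}$ at the height $Y=\sqrt{W_i}/\theta^2$. The part where $\psi_{ij}\le Y$ has square integral at most
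$$\int_0^Y2\eta\min(1,CW_i/\eta^2)\,d\eta\le CW_i\log(1/\theta),$$
and Jensen's inequality applies to it. The part where $\psi_{ij}>Y$ has integral at most $CW_i/Y$, so its average over any window is at most $C\sqrt{W_i}$. This proves the claim.

The tile therefore contributes at most $CB\,(\sup_U\rho)\int_{1/2}^2u_a(r,v)\,dv$. The left side of (6) does not depend on $r$, so we may average over $r$. The contribution becomes at most
$$CB\int_{U''}s_j\,\rho_j^3,\qquad U''=[\tfrac14,\tfrac12]\times[\tfrac12,2].$$
The sets $U''$ have bounded overlap. Summing over tiles, integrating over the other prices and summing over $j$ gives $CB\sum_j\Lambda_j(3)$. By (5), this proves (6).

*From differences to variances.* For a bounded function $\phi$ of one variable, put $h_0=\ln2$ and $\bar\phi(v)=h_0^{-1}\int_0^{h_0}\phi(v+h)\,dh$. Applying (R1) to $\bar\phi$ and Jensen's inequality to $\phi-\bar\phi$ gives
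$$\operatorname{Var}\phi(q_i)\le\frac2{h_0}\int_0^{h_0}\mathbb E\big(\phi(q_i+h)-\phi(q_i)\big)^2dh+\frac{2K}{h_0^2}\,\mathbb E\big(\phi(q_i+h_0)-\phi(q_i)\big)^2.$$
Together with (6), this bounds the sum over $j$ and $i\notin\{0,j\}$ of $\mathbb E(\tilde s_j-\mathbb E_i\tilde s_j)^2$ by $C_KB$. For $i\in\{0,j\}$ this term is at most $\mathbb E\tilde s_j$, and these sum to at most $2K^2$ by Lemma 9 and (5).

The bound on $\operatorname{Inf}(s)$ follows by letting $\theta\to0$, using Lemma 9. □

### 6.3 Quantization

Put $\zeta=\varepsilon^7/d$, $Y=\sqrt{Kd(d+1)/\varepsilon}$ and $N=\lceil2Y/\zeta\rceil+2$. Quantize each coordinate as
$$k_i=\lfloor q_i/\zeta\rfloor\bmod N.$$
Reducing modulo $N$ spares the learner from knowing where the distribution is located. Let $V_D$ be spanned by the indicators of the events that prescribe at most $D$ of the values $k_0,\dots,k_d$. There are at most $((d+1)N+1)^D\le(d/\varepsilon)^{C_KD}$ such indicators.

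**LEMMA 11.** *Let $\theta=\varepsilon^3$ and $D\ge\operatorname{Inf}(\tilde s)/\varepsilon$. There is a function $g$ with coordinates in $V_D$ and $\mathbb E\|g-s\|_2^2\le C_K\varepsilon$.*

*Proof:* By Lemma 9 and (5), $\mathbb E\|s-\tilde s\|_2^2\le C_K\varepsilon$.

By (R1) and Chebyshev's inequality, all the $q_i$ are within $Y$ of their means with probability at least $1-\varepsilon/d$. On this event $k=(k_0,\dots,k_d)$ determines $q$ up to $\zeta$ in each coordinate. By Lemma 9 it then determines $\tilde s$ up to squared error $Cd\zeta/\theta^2=C\varepsilon$. Since $\tilde s\in[0,1]^d$, the function $\bar s=\mathbb E[\tilde s\mid k]$ satisfies $\mathbb E\|\bar s-\tilde s\|_2^2\le C\varepsilon$.

Conditioning on $k$ commutes with each $\mathbb E_i$, so $\operatorname{Inf}(\bar s)\le\operatorname{Inf}(\tilde s)$. In the orthogonal Efron-Stein decomposition [11], $\bar s=\sum_S\bar s^S$, where $\bar s^S$ depends only on $(k_i)_{i\in S}$ and
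$$\operatorname{Inf}(\bar s)=\sum_S\#S\cdot\mathbb E\|\bar s^S\|_2^2.$$
Dropping the terms with $\#S>D$ costs at most $\varepsilon$. □

### 6.4 Upper Bound on the Sample Complexity

**THEOREM 12.** *Under every $K$-regular distribution, Algorithm 1 learns the class of all rational demands from*
$$(d/\varepsilon)^{C_K\varepsilon^{-1}\log(1/\varepsilon)}\log(1/\delta)$$
*observations. It learns the class of $L$-income-Lipschitz rational demands from*
$$(d/\varepsilon)^{C_KL/\varepsilon}\log(1/\delta)$$
*observations. Its running time is polynomial in these bounds.*

*Proof:* By Theorem 10, Lemma 11 applies with $D=\lceil C_K\varepsilon^{-1}\log(1/\varepsilon)\rceil$ in the first case and $D=\lceil C_KL/\varepsilon\rceil$ in the second. Apply Lemma 5 with $V=V_D$ and all goods, and rescale $\varepsilon$ by a constant. □

Together with Theorem 7, this shows that for fixed $L$, with prices and income uniform on $(0,1]$, the sample complexity of $L$-income-Lipschitz rational demand is $d^{\Theta(1/\varepsilon)}$ whenever $\varepsilon\le c_0$ and $d\ge\varepsilon^{-2}$.

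The theorem extends to populations. Suppose each observation comes from a new rational consumer, drawn independently of the budget. The squared distance to $V_D$ is convex, so the mean shares obey the bound of Lemma 11. The regression bound in Lemma 5 allows noisy responses, so Algorithm 1 learns the mean shares.

## 7. LEARNING UNDER OTHER DISTRIBUTIONS

We begin with a budget fixed at one. By Theorem 8, rationality alone no longer suffices. The income-Lipschitz condition makes up for the missing variation.

**COROLLARY 13.** *Let $w=1$, and let the prices be independent and satisfy (R1) and (R2). For fixed $K,L,\varepsilon,\delta$, the $L$-income-Lipschitz rational demands are learnable in time polynomial in $d$.*

*Proof:* For $1\le w\le1+\varepsilon/L$ we have $\|s(p,w)-s(p,1)\|_\infty\le2\varepsilon$, so the squared Euclidean distance is at most $4\varepsilon$. Adjoin an independent income uniform on this interval. The resulting distribution is regular with a constant depending only on $K,L,\varepsilon$.

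Apply Lemma 11 with a sufficiently small accuracy depending on these parameters, and average the approximating function over $w$. This approximates $s(\cdot,1)$ within $C\varepsilon$ in a known space of dimension polynomial in $d$. Apply Lemma 5. □

Next we drop independence and (R2). Log-normal distributions are a good fit to normalized prices in scanner data [10]. We allow arbitrary correlations, provided that no coordinate is almost determined by the others.

**THEOREM 14.** *Let $q$ be Gaussian with covariance $\Sigma$, where $\Sigma_{ii}\le K$ and $(\Sigma^{-1})_{ii}\le K$ for all $i$. For every rational demand and every set $J$ of $m$ goods, there are polynomials $g_j$ in $q$ of degree at most $D=C_K\varepsilon^{-16}\ln^4(3m)$ with*
$$\sum_{j\in J}\mathbb E(g_j-s_j)^2\le\varepsilon.$$
*Hence these shares are learnable in time $d^{O(D)}\,\mathrm{polylog}(1/\delta)$.*

*Proof:* Let $Z=\nabla\ln\rho(q)$. Its coordinates are centered Gaussians of variance at most $K$. By log-concavity, $\rho_j^\tau\le\rho\,e^{\tau(|Z_j|+|Z_0|)}$. Take $\tau=1/\ln(3m)$. Since shares sum to one,
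$$\sum_{j\in J}\Lambda_j(\tau)\le\mathbb E\max_{j\in J}e^{\tau(|Z_j|+|Z_0|)}\le\Big(\sum_{j\in J}\mathbb E\,e^{|Z_j|+|Z_0|}\Big)^\tau\le C_K.$$
With $\theta=\tau\varepsilon^3$, Lemma 9 gives $\sum_J\mathbb E\tilde s_j\le C_K$ and $\sum_J\mathbb E(s_j-\tilde s_j)^2\le C_K\varepsilon$.

Let $H=C/\theta$ be the Hölder constant in Lemma 9, put $\lambda=H^2/(4\varepsilon)$, and define
$$f_j(q)=\Big(\inf_{q'}\big[\tilde s_j(q')+\lambda\|q-q'\|_\infty\big]-\varepsilon\Big)_+.$$
The infimum lies between $\tilde s_j(q)-\varepsilon$ and $\tilde s_j(q)$. Hence $0\le\tilde s_j-f_j\le\min(2\varepsilon,\tilde s_j)$, and $\sum_J\mathbb E(\tilde s_j-f_j)^2\le C_K\varepsilon$.

Write $q=\mathbb Eq+\Sigma^{1/2}z$ with $z$ standard Gaussian. The rows of $\Sigma^{1/2}$ have length at most $\sqrt K$, so $f_j$ is $\lambda\sqrt K$-Lipschitz in $z$. Its gradient vanishes almost everywhere on $\{f_j=0\}$, and $f_j>0$ implies $\tilde s_j>\varepsilon$. By Markov's inequality,
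$$\sum_{j\in J}\mathbb E\|\nabla_zf_j\|_2^2\le C_K\lambda^2/\varepsilon.$$
Truncating the Hermite expansions at degree $D$ costs at most this quantity divided by $D$. So $D=C_K\lambda^2/\varepsilon^2=C_K\tau^{-4}\varepsilon^{-16}$ suffices. Rescale $\varepsilon$ and apply Lemma 5. □

Finally, for prices in a bounded range, the sparsity that empirical work assumes is itself a consequence of rationality. We use a theorem of Austin [2, Theorem 1.1]. For every modulus of continuity and every $\varepsilon>0$ there is $k$, independent of $n$, such that any function on $[0,1]^n$ with that modulus in the supremum norm is within $\varepsilon$ in $L^1$ of its conditional expectation on at most $k$ coordinates.

**THEOREM 15.** *Let prices and income be independent and uniform on $[1,2]$. For every $\varepsilon$ there is $k(\varepsilon)$, independent of $d$, such that each share $s_j$ of each rational demand is within mean square error $\varepsilon$ of a function of $k(\varepsilon)$ of the variables. Each share can be learned from $O_\varepsilon(\log(d/\delta))$ observations.*

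*Proof:* Here $\Lambda_j(1)\le\int\rho_j^1\le C$. By Lemma 9 with $\theta=\varepsilon^3$, the function $\tilde s_j$ is within $C\varepsilon$ of $s_j$ and has a modulus of continuity depending only on $\varepsilon$. It takes values in $[0,1]$, so Austin's theorem gives the first claim after rescaling $\varepsilon$.

The conditional expectation has the same modulus. By the Arzelà-Ascoli theorem, the $[0,1]$-valued functions with this modulus that depend on at most $k(\varepsilon)$ variables have a uniform $\varepsilon$-net of size $O_\varepsilon((d+1)^{k(\varepsilon)})$. Choose the member with least sample error, and apply Hoeffding's inequality and a union bound. □

This is consistent with case 1 of Theorem 8, where each single share is small in mean square and the difficulty lies in naming the good that is bought.

## 8. FUTURE RESEARCH

Our forecast need not be rational. Can a rational forecast, or a utility function, be found in the same time? For log-normal prices we do not know whether the quasi-polynomial bound for the whole system can be made polynomial. Our errors are absolute, so they say little about goods whose shares are always small, and a theory of relative error remains to be developed.

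Without the income-Lipschitz condition, a factor $\log(1/\varepsilon)$ separates the exponents in the upper and lower bounds. It enters at one point, where the tail bound of Lemma 3 is converted to a mean square bound. We expect that it can be removed.

**CONJECTURE 1.** *Under a $K$-regular distribution, the shares of every rational demand have total influence at most $C_K$.*
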